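# The Constrained Cross-Entropy Method Is an Interior-Point Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained cross-entropy method ranks sampled policies first by feasibility and then by objective value. It uses no gradient, multiplier or barrier. We show that it nevertheless behaves as an interior-point method, provided that its covariance is updated more slowly than its mean. On a nondegenerate convex problem, for every elite fraction and every initial Gaussian distribution, the mean becomes strictly feasible and approaches the optimum along a weighted central path, with high probability. The covariance becomes comparable to the inverse Hessian of the barrier. If the active constraints are affine, the path is the classical logarithmic one, the sampling distribution reveals the Lagrange multipliers and the reduced Hessian, and the rate depends only on the dimension, the number of active constraints and the elite fraction. The proof rests on a hidden concavity: the largest probability that a Gaussian distribution of given covariance can assign to a convex body is geodesically log-concave in the covariance. This extends the Gaussian (B)-theorem to bodies without symmetry.**

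## I. Introduction

We consider the following problem: given a parameterized class of policies whose objective and constraint values can only be obtained by simulation, find the best policy that satisfies the constraints. The solution typically lies on the boundary of the feasible set. An actuator saturates, for example, or a robot keeps exactly the required clearance. It therefore matters from which side an algorithm approaches the solution, since a convergent sequence of policies may contain no safe policy at all.

Wen and Topcu [1] proposed the constrained cross-entropy (CCE) method for this problem. It samples policies, places the feasible ones ahead of the infeasible ones, and refits the sampling distribution to the top fraction $\rho$. In their experiments CCE returned feasible policies where policy gradient methods did not. Their analysis relates the iterates to the chain recurrent sets of an ordinary differential equation (ODE). It does not determine whether the limit is feasible or optimal, or how it is approached.

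Interior-point methods stay feasible by design. They add a barrier to the objective, follow its minimizers, and measure steps with its Hessian. All of this requires derivatives of the constraints. This leads to the question of the present paper: how much of that structure does a feasibility-first ranking create by itself? We find that it creates the central path, the multipliers and the local metric.

We make four contributions. First, we identify a surrogate objective for the covariance and prove that it is geodesically concave on every convex problem (Theorem 1). Second, we deduce that two solutions of the limiting ODE never move apart when compared at equal performance (Theorem 2). Third, in our main result, we prove that the sampled algorithm follows a central path and we identify its limiting covariance (Theorem 3). Finally, we extend this conclusion locally to a class of nonconvex problems, and show that the safety of the mean does not extend to the sampled policies.

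## II. Related Work

Feasibility-first comparison is a standard rule in evolutionary computation [2]. Roldan Sanchez et al. [3] recently considered cross-entropy optimization with several prioritized constraints. Some evolution strategies are built to remain feasible through special mutation and repair operators [4]. The algorithm studied here has no such operators.

Without constraints, the method is closely related to information-geometric optimization [5] and to covariance matrix adaptation. Monotone improvement of the elite quantile, which we use for the update of the mean, is due to [5], [6]. Smoothing the covariance more strongly than the mean is an established practice [7].

It has long been believed that covariance adaptation learns the inverse Hessian. Results of this kind were proved for quadratic objectives, and for different algorithms, by Akimoto [8], Glasmachers and Krause [9] and Gissler [10]. Gissler [11] obtains linear convergence to local minima by coupling with quadratic models. Kimura and Akimoto [12] treat quantile weights with a full covariance on quadratics, and prove convergence of the mean under an assumption on the conditioning of the iterates. These works concern unconstrained optima. At a constrained optimum the elite sets are not ellipsoids and are not centrally symmetric. They also shrink at different speeds in different directions. We know of no earlier identification of the limiting distribution in this setting.

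The closest result in spirit is that of Abernethy and Hazan [13], who showed that the means of the Gibbs distributions in simulated annealing form the central path of the entropic barrier. There the distributions are prescribed. Here they are produced by an adaptive recursion, which must be shown to forget its initial condition.

Our main tool comes from convex geometry. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [14] states that the standard Gaussian measure of $e^{tY}K$ is log-concave in $t$ when $Y$ is diagonal and $K$ is convex and origin-symmetric. It fails without symmetry [15]. We observe that optimizing over translations restores it. The proof is their $L^2$ argument with one additional term retained. The nonexpansion argument in Theorem 2 is that of Moreau's sweeping process [16].

## III. Preliminaries

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. Let $\mathcal P$ be the set of positive definite $n\times n$ matrices, and let $P_{m,\Sigma}$ be the Gaussian distribution with mean $m$ and covariance $\Sigma\in\mathcal P$. We write $\|\cdot\|$ for the Frobenius norm and put
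$$|x|_\Sigma=|\Sigma^{-1/2}x|,\qquad \|X\|_\Sigma=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|.$$

The norms $\|\cdot\|_\Sigma$ define a Riemannian metric on $\mathcal P$ with the following standard properties [17]. The maps $\Sigma\mapsto T\Sigma T^\top$, with $T$ invertible, are isometries. The geodesics are the curves $\Sigma^{1/2}e^{tY}\Sigma^{1/2}$ with $Y$ symmetric. A unique geodesic goes from $\Sigma$ to $S$ in unit time, and we denote its initial velocity by $\operatorname{Log}_\Sigma S$. The function $\frac12\operatorname{dist}(\Sigma,S)^2$ is smooth, and its gradient in $\Sigma$ is $-\operatorname{Log}_\Sigma S$. A smooth function $\Psi$ that is concave along geodesics satisfies
$$\Psi(S)\le\Psi(\Sigma)+\langle\operatorname{grad}\Psi(\Sigma),\operatorname{Log}_\Sigma S\rangle_\Sigma. \tag{1}$$

**Lemma 1.** *Let $z$ have the distribution $P_{0,I}$ conditioned on a convex body $K$.*

*(a) $\operatorname{Cov}(z)\prec I$.*

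*(b) For every polynomial $f$, with $a=\mathbb E\nabla f(z)$,*
$$\operatorname{Var}f(z)\le|a|^2+\tfrac12\mathbb E|\nabla f(z)-a|^2 .$$

*Proof.* (a) By Prékopa's theorem, the marginal of $z$ along a unit vector has density $e^{-t^2/2}g(t)$, where $g$ is log-concave with compact support. Let $\bar t$ and $v$ be its mean and variance, and let $c$ be a supergradient of $\log g$ at $\bar t$. Integration by parts gives
$$v-1=\int(t-\bar t)e^{-t^2/2}\,dg=\int(t-\bar t)e^{-t^2/2}e^{ct}\,d(ge^{-ct}).$$
The function $ge^{-ct}$ increases from $0$ to a positive maximum at $\bar t$ and then decreases to $0$. Hence the last integral is negative.

(b) The distribution of $z$ is a limit, with convergence of all moments, of densities proportional to $e^{-U}$ with $U$ smooth and $\nabla^2U\succeq I$. To see this, add to $|z|^2/2$ the function $j\operatorname{dist}(z,K)^2$ mollified at scale $1/j$, and let $j\to\infty$. It suffices to treat such a density.

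Let $L=\Delta-\nabla U\cdot\nabla$. We use three standard facts [14], [18]:

- The Poincaré inequality $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$ holds.
- The functions $L\varphi$, $\varphi\in C_c^\infty$, are dense among the mean-zero functions in $L^2$.
- Bochner's formula gives $\mathbb E(L\varphi)^2\ge\mathbb E\|\nabla^2\varphi\|^2+\mathbb E|\nabla\varphi|^2$.

Write $\nabla\varphi=b+r$ with $b=\mathbb E\nabla\varphi$. The Poincaré inequality for each partial derivative of $\varphi$ yields $\mathbb E(L\varphi)^2\ge|b|^2+2\mathbb E|r|^2$. Therefore
$$
\begin{aligned}
2\mathbb E[fL\varphi]-\mathbb E(L\varphi)^2
&\le-2a\cdot b-|b|^2-2\mathbb E[(\nabla f-a)\cdot r]-2\mathbb E|r|^2\\
&\le|a|^2+\tfrac12\mathbb E|\nabla f-a|^2 .
\end{aligned}
$$
By density, the supremum of the left side over $\varphi$ is $\operatorname{Var}f$. □

## IV. Constrained Cross-Entropy as Path Following

### A. Problem Formulation

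We identify a policy with its parameter $\theta\in\mathbb R^n$. Let $G$ be its expected objective, and let $H_1,\dots,H_J$ be its expected costs minus their budgets. As in the analysis of [1], these values are evaluated exactly. Put $H=\max_jH_j$. The problem is to maximize $G$ over $\mathcal F=\{H\le0\}$, and we denote the optimal value by $G^*$.

**Assumption 1.** *$G$ is concave and each $H_j$ is convex on $\mathbb R^n$. The set $\mathcal F$ is bounded, $\zeta:=-\min H$ is positive, and the set of maximizers has empty interior.*

The main theorem also uses the usual nondegeneracy conditions.

**Assumption 2.** *$G$ and the $H_j$ are $C^2$ near a maximizer $\theta^*$, at which the active constraints are $H_1,\dots,H_k$, with $0\le k\le n$. At $\theta^*$:*

*(2a) the vectors $\nabla H_1,\dots,\nabla H_k$ are linearly independent;*

*(2b) $\nabla G=\sum_{j\le k}\lambda_j\nabla H_j$ with all $\lambda_j>0$;*

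*(2c) $W=-\nabla^2G+\sum_{j\le k}\lambda_j\nabla^2H_j$ is positive definite on $\mathcal T=\{\nabla H_1,\dots,\nabla H_k\}^\perp$.*

CCE ranks feasible policies by decreasing $G$, followed by infeasible policies by increasing $H$. With $\bar q=G^*-\min_{\mathcal F}G$, we index the initial segments of this ranking by a *level* $u\in\mathbb R$:
$$K_u=\begin{cases}\{\theta:H(\theta)\le\zeta(e^u-1)\},&u\ge0,\\ \{\theta\in\mathcal F:G^*-G(\theta)\le\bar qe^u\},&u\le0.\end{cases}$$
These are the two cases of [1]. Contracting toward a minimizer of $H$ in the first case, and toward a maximizer of $G$ over $\mathcal F$ in the second, shows that
$$K_{u-h}\ \text{contains a translate of}\ e^{-h}K_u\qquad(h\ge0). \tag{2}$$

Thus the $K_u$ are nested convex bodies that exhaust $\mathbb R^n$. Their volume is continuous and strictly increasing in $u$, and tends to $0$ as $u\to-\infty$. For each $(m,\Sigma)$, exactly one of them has probability $\rho\in(0,1)$ under $P_{m,\Sigma}$. We call it the *elite set* $K(m,\Sigma)$, and write $\mu(m,\Sigma)$ and $V(m,\Sigma)$ for the mean and covariance of $P_{m,\Sigma}$ conditioned on it. Its level and these moments are continuous in $(m,\Sigma)$.

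### B. Surrogate Objective

For a convex body $K$, define
$$\Psi_K(\Sigma)=\max_m\ \log P_{m,\Sigma}(K).$$

**Theorem 1.** *The maximum is attained at a unique $m$, which is the only point that equals the conditional mean of $P_{m,\Sigma}$ on $K$. The function $\Psi_K$ is real analytic and strictly concave along every nonconstant geodesic. Its gradient is $(V-\Sigma)/2$, where $V$ is the conditional covariance at the maximizing mean.*

*Proof.* Let $\mu$ and $V$ be the conditional mean and covariance of $P_{m,\Sigma}$ on $K$. The function $\log P_{m,\Sigma}(K)$ is real analytic and tends to $-\infty$ as $|m|\to\infty$. Its gradient in $m$ is $\Sigma^{-1}(\mu-m)$. Its Hessian in $m$ is $\Sigma^{-1}(V-\Sigma)\Sigma^{-1}$, which is negative definite by Lemma 1(a). This proves the first claim. Analyticity follows from the implicit function theorem.

After an affine change of coordinates, we may assume that $\Sigma=I$ and that the maximizing mean is $0$. Along the geodesic $e^{tY}$ the maximizing mean is $ta+O(t^2)$ for some vector $a$. The gradient in $m$ vanishes at $t=0$, so the term $O(t^2)$ does not affect the first two derivatives of $\Psi_K(e^{tY})$ there.

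The first two derivatives at $t=0$ of the log-density of $P_{ta,e^{tY}}$ are
$$f(z)=a\cdot z+\tfrac12z^\top Yz-\tfrac12\operatorname{tr}Y
\qquad\text{and}\qquad-|a|^2-2a^\top Yz-\tfrac12|Yz|^2 .$$
Take expectations conditionally on $K$, so that $\mathbb Ez=0$. The first derivative of $\Psi_K(e^{tY})$ is $\mathbb Ef=\frac12\operatorname{tr}((V-I)Y)$, which gives the gradient. The second derivative is
$$\operatorname{Var}f-|a|^2-\tfrac12\mathbb E|Yz|^2 .$$
Since $\nabla f=a+Yz$ has mean $a$, Lemma 1(b) shows that this is nonpositive.

An analytic concave function on $\mathbb R$ that is not strictly concave is affine. Since $\Psi_K\le0$, it would then be constant along the geodesic. But if $Y\ne0$, an eigenvalue of $e^{tY}$ diverges at one end of the geodesic, and there $\Psi_K\to-\infty$ because $K$ is bounded. □

If $K'$ contains a translate of $e^{-h}K$ with $h\ge0$, a comparison of densities gives
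$$\Psi_{K'}(\Sigma)\ge\Psi_K(e^{2h}\Sigma)\ge\Psi_K(\Sigma)-nh. \tag{3}$$

Write $\Psi_u=\Psi_{K_u}$. By (2) and (3), $\Psi_u(\Sigma)$ is jointly continuous. It increases strictly in $u$ from $-\infty$ to $0$. Define $u(\Sigma)$ by
$$\Psi_{u(\Sigma)}(\Sigma)=\log\rho ,$$
and let $m(\Sigma)$ and $V(\Sigma)$ be the corresponding maximizing mean and conditional covariance. All three are continuous. By Theorem 1, $m(\Sigma)$ is the unique fixed point of $\mu(\cdot,\Sigma)$. Put
$$\nu_0=\frac{\log(1/\rho)}{2n\log\frac{n}{\rho^2(1-\sqrt\rho)}} .$$

**Lemma 2.** *Let Assumption 1 hold and let $\Sigma\in\mathcal P$.*

*(a) $K_{u(\Sigma)}$ contains the ellipsoid $\{\theta:|\theta-m(\Sigma)|_\Sigma\le\rho\}$.*

*(b) There is $C=C(n,\rho)$ with the following property. If $\Sigma'=\Sigma+\alpha(V(\Sigma)-\Sigma+X)$ with $\alpha>0$ and $C(\alpha+\|X\|_\Sigma)\le\nu_0$, then*
$$u(\Sigma')\le u(\Sigma)-\alpha\big(\nu_0-C(\alpha+\|X\|_\Sigma)\big).$$

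*Proof.* Normalize so that $\Sigma=I$ and $m(\Sigma)=0$. Write $u=u(\Sigma)$ and $M=I-V(\Sigma)$.

(a) Suppose $K_u\subset\{z:v\cdot z\le b\}$ with $|v|=1$. Conditionally on $K_u$, the variable $b-v\cdot z$ is nonnegative and has density at most $1/(\rho\sqrt{2\pi})$. Its mean $b$ is therefore at least $\rho\sqrt{2\pi}/2\ge\rho$.

(b) Let $\tau=\operatorname{tr}M$. Concavity gives $\Psi_u(e^{-2h}I)\le\log\rho+h\tau$. For $e^{2h}=n/(\rho^2(1-\sqrt\rho))$, part (a) and Markov's inequality show that the left side is at least $\frac12\log\rho$. Hence
$$\tau\ge2n\nu_0,\qquad \tfrac12\|M\|^2\ge\frac{\tau^2}{2n}\ge\nu_0\tau .$$
Now let $0\le h\le\nu_0\alpha$. By (2), (3) and a Taylor expansion whose constants depend only on $n$ and $\rho$,
$$
\begin{aligned}
\Psi_{u-h}(\Sigma')&\ge\log P_{0,e^{2h}\Sigma'}(K_u)\\
&\ge\log\rho+\tfrac\alpha2\|M\|^2-h\tau-O\big(\alpha(\alpha+\|X\|)\big)\\
&\ge\log\rho+\tau(\nu_0\alpha-h)-O\big(\alpha(\alpha+\|X\|)\big).
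\end{aligned}
$$
For $h=\alpha(\nu_0-C(\alpha+\|X\|))$ with $C$ large, this is at least $\log\rho$. □

### C. The Algorithm

We use the selection rule of [1] with the full Gaussian family. The update differs from that of [1] in two ways. Elite samples receive equal weights, and only the covariance is smoothed.

**Algorithm 1** CCE with a smoothed covariance

*Require:* $m_0$, $\Sigma_0$, $\rho$, gains $\alpha_l\in(0,\frac12]$ and sample sizes $N_l$. For $l=0,1,\dots$:

1. Draw $N_l$ independent policies from $P_{m_l,\Sigma_l}$.
2. Sort the feasible ones by decreasing $G$, followed by the others by increasing $H$.
3. Compute the empirical mean $\hat\mu_l$ and covariance $\hat V_l$ of the first $\lceil\rho N_l\rceil$ policies.
4. Set $m_{l+1}=\hat\mu_l$ and $\Sigma_{l+1}=(1-\alpha_l)\Sigma_l+\alpha_l\hat V_l$.

For small gains the mean tracks $m(\Sigma)$, as we prove below. The associated ODE is
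$$\dot\Sigma=V(\Sigma)-\Sigma=2\operatorname{grad}\Psi_u(\Sigma)\big|_{u=u(\Sigma)}. \tag{4}$$
Its basic properties require no smoothness of the problem.

**Theorem 2.** *Under Assumption 1, (4) has a solution on $[0,\infty)$ from every initial covariance. Along every solution, $u(\Sigma(t))+\nu_0t$ is nonincreasing. If $\Sigma^1[u]$ and $\Sigma^2[u]$ are the points at which two solutions reach level $u$, then $\operatorname{dist}(\Sigma^1[u],\Sigma^2[u])$ does not increase as $u$ decreases.*

*Proof.* The vector field is continuous, and $0\prec V\prec\Sigma$ gives $e^{-t}\Sigma(0)\preceq\Sigma(t)\preceq\Sigma(0)$. Solutions therefore exist for all time. By Lemma 2(b), the upper right derivative of the continuous function $u(\Sigma(t))$ is at most $-\nu_0$.

It follows that time is a Lipschitz function of the level. For almost every $u$, the derivative of $\Sigma^i[u]$ with respect to $-u$ is thus a nonnegative multiple of $\operatorname{grad}\Psi_u(\Sigma^i[u])$. The function $\Psi_u$ equals $\log\rho$ at both points. By (1), each velocity has a nonnegative inner product with the direction of the other point. Hence the squared distance has a nonpositive derivative. □

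### D. Convergence Analysis

Under Assumption 2, introduce coordinates $x=(s,y)\in\mathbb R^k\times\mathbb R^{n-k}$ by $\theta=\theta^*+Qs+Zy$. Here the columns of $Z$ span $\mathcal T$ and satisfy $Z^\top WZ=2I$, and $Q$ is chosen so that $s_j=-\lambda_j\nabla H_j(\theta^*)\cdot(\theta-\theta^*)$. For $q>0$ put
$$T_q(s,y)=qQs+\sqrt q\,Zy .$$

For positive weights $w_j$, the *weighted central path* consists of the minimizers of
$$\Phi_q(\theta)=-\frac{G(\theta)}q-\sum_{j=1}^Jw_j\log(-H_j(\theta)),\qquad q>0.$$
Equal weights give the classical central path. Proximity to the path is customarily measured by the Newton decrement $(\nabla\Phi_q^\top(\nabla^2\Phi_q)^{-1}\nabla\Phi_q)^{1/2}$ [19].

Let $t_l=\sum_{i<l}\alpha_i$, $u_l=u(\Sigma_l)$ and $q_l=\bar qe^{u_l}$. Our main result is the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\rho,p\in(0,1)$, $\beta>0$ and any $(m_0,\Sigma_0)$. There are $\bar\alpha,\bar N>0$ such that, if $\alpha_l\le\bar\alpha$, $\sum_l\alpha_l=\infty$ and $N_l\ge\bar N(l+1)^\beta$, then the following statements hold with probability at least $1-p$.*

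*(a) For all large $l$, the mean is strictly feasible and $G^*-G(m_l)\le q_l=O(e^{-\nu_0t_l/2})$.*

*(b) Suppose also that $\alpha_l\to0$. There are $\nu_*,w_1,\dots,w_k>0$ and $\Sigma_*\in\mathcal P$, independent of the initialization, gains and sample sizes, such that*
$$\frac{\log q_l}{t_l}\to-\nu_*,\qquad \frac{-\lambda_jH_j(m_l)}{q_l}\to w_j\quad(j\le k),\qquad T_{q_l}^{-1}\Sigma_lT_{q_l}^{-\top}\to\Sigma_* .$$
*With these weights, and any fixed positive weights for the inactive constraints, the Newton decrement of $\Phi_{q_l}$ at $m_l$ tends to zero. The eigenvalues of $\Sigma_l\nabla^2\Phi_{q_l}(m_l)$ converge to limits in $[1/C,C]$, where $C$ depends only on $n$ and $\rho$.*

*(c) In the setting of (b), suppose that the active constraints are affine or that $k=n$. Then $w_1=\dots=w_k=w$, and*
$$\frac{\Sigma_l}{q_l}\to c_0\,Z(Z^\top WZ)^{-1}Z^\top,\qquad
\frac{\lambda_i\lambda_j\nabla H_i(\theta^*)^\top\Sigma_l\nabla H_j(\theta^*)}{q_l^2}\to c_1\delta_{ij}+c_2\quad(i,j\le k).$$
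*The constants $\nu_*,w,c_0,c_1,c_2$ depend only on $n$, $k$ and $\rho$, and $c_0>0$.*

The second limit in (b) is the perturbed complementarity condition on which interior-point methods are built. With one active constraint there is only one weight, so the mean follows the classical path even if that constraint is curved. In case (c), the slacks of the mean determine the ratios of the multipliers:
$$\frac{\lambda_i}{\lambda_j}=\lim_{l\to\infty}\frac{H_j(m_l)}{H_i(m_l)} .$$

The proof has two parts. We first construct a self-similar solution of (4) for a local model of the problem. We then show that the distance to this solution is a Lyapunov function for the sampled algorithm.

With Hessians evaluated at $\theta^*$, put $A_0=-\frac12Z^\top\nabla^2G\,Z$ and $A_j=\frac12\lambda_jZ^\top\nabla^2H_jZ$ for $1\le j\le k$. These matrices are positive semidefinite and sum to $I$. Define
$$g_0(x)=\sum_{j\le k}s_j+y^\top A_0y,\qquad g_j(x)=y^\top A_jy-s_j,$$
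$$K_*=\{x:g_0(x)\le1,\ g_j(x)\le0\ \text{for }1\le j\le k\}.$$
The body $K_*$ contains $\{\frac1{4n}\le s_j\le\frac1{2n},\ |y|^2\le\frac1{4n}\}$. It is contained in $\{s\ge0,\ \sum_js_j\le1,\ |y|\le1\}$. Write $\Psi_*=\Psi_{K_*}$ and $\Psi^*_q=\Psi_{T_qK_*}$.

**Lemma 3.** *As $q=\bar qe^u\to0$, the bodies $T_q^{-1}(K_u-\theta^*)$ converge to $K_*$, and*
$$\varepsilon(q):=\sup_{\Sigma\in\mathcal P}|\Psi_u(\Sigma)-\Psi_q^*(\Sigma)|\to0 .$$

*Proof.* Taylor's theorem gives, in $C^2$ on compact sets,
$$\frac{G^*-G(\theta^*+T_qx)}q\to g_0(x),\qquad\frac{\lambda_jH_j(\theta^*+T_qx)}q\to g_j(x)\quad(j\le k). \tag{5}$$
On such sets the inactive constraints hold strictly for small $q$.

The convex function $g=\max\{g_0-1,g_1,\dots,g_k\}$ is negative at some point $x^\circ$. Fix $h>0$ and let $K^\pm=x^\circ+e^{\pm h}(K_*-x^\circ)$. Then $g<0$ on $K^-$ and $g>0$ on the boundary of $K^+$. By (5), for small $q$ the convex set $T_q^{-1}(K_u-\theta^*)$ contains $K^-$ and misses the boundary of $K^+$. It thus lies between $K^-$ and $K^+$, and (3) gives $\varepsilon(q)\le nh$. □

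The bound is uniform over all covariances. This will let us use the local model even when the covariance is still badly adapted.

**Lemma 4.** *Among block diagonal matrices $\Sigma=\operatorname{diag}(\Sigma_s,\Sigma_y)$ with $\Psi_*(\Sigma)\ge\log\rho$, the function*
$$b(\Sigma)=\log\det\Sigma_s+\tfrac12\log\det\Sigma_y$$
*has a unique maximizer $\Sigma_*$. Its maximizing mean for $K_*$ has the form $m_*=(w_1,\dots,w_k,0)$. The $w_j$ and the eigenvalues of $\Sigma_*$ lie in $[1/C,C]$ for some $C=C(n,\rho)$. Moreover, for some $\nu_*>0$, the curve $S(q)=T_q\Sigma_*T_q^\top$ satisfies*
$$\Psi^*_q(S(q))=\log\rho,\qquad\frac{dS}{d(-\log q)}=\frac2{\nu_*}\operatorname{grad}\Psi^*_q(S(q)). \tag{6}$$

*Proof.* By the two inclusions for $K_*$, the constraint holds at $c'I$ and forces $\Sigma\preceq C'I$, for positive constants depending on $n$ and $\rho$. A maximizer therefore exists, and $b(\Sigma_*)\ge b(c'I)$ bounds its eigenvalues from below. The constraint is active, since otherwise $\Sigma_*$ could be scaled up.

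The geodesic between two block diagonal matrices is block diagonal, and $b$ is affine along it. By Theorem 1, the midpoint of two distinct maximizers would be a maximizer at which the constraint is inactive. This proves uniqueness.

The reflection $y\mapsto-y$ preserves $K_*$ and $\Sigma_*$. Hence $m_*$ has the stated form, and the conditional covariance $V_*$ is block diagonal. The proof of Lemma 2(a), applied to $K_*\subset\{s_j\ge0\}$, gives $\rho\sqrt{(\Sigma_*)_{jj}}\le w_j\le1$.

Let $D=\operatorname{diag}(I_k,\frac12I_{n-k})$, which commutes with $\Sigma_*$. The Lagrange condition at $\Sigma_*$ reads
$$V_*-\Sigma_*=-2\nu_*D\Sigma_* , \tag{7}$$
and $\nu_*>0$ because $V_*\prec\Sigma_*$. Since $T_q=T_1q^D$, this gives (6). □

We now turn to the sampled algorithm. Define
$$\xi_l=|\hat\mu_l-\mu(m_l,\Sigma_l)|_{\Sigma_l}+\|\hat V_l-V(m_l,\Sigma_l)\|_{\Sigma_l},$$
$$e_l=|m_l-m(\Sigma_l)|_{\Sigma_l},\qquad d_l=\operatorname{dist}(\Sigma_l,S(q_l)).$$
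These are the sampling error, the tracking error of the mean, and the distance to the self-similar solution.

**Lemma 5.** *For every $a>0$, conditionally on the past, $\xi_l\le CN_l^{-1/6}$ except with probability $C_aN_l^{-a}$. Here $C$ depends only on $n,\rho$, and $C_a$ only on $n,\rho,a$.*

*Proof.* Normalize the sampling distribution to $P_{0,I}$. Let $K$ be its elite set and let $N=N_l$. Consider the empirical averages of $\mathbf 1_K$, $z\mathbf 1_K$, $zz^\top\mathbf 1_K$ and $|z|^4$. Their centered moments of order $2j$ are $O(N^{-j})$, uniformly in $K$. By Markov's inequality, all are within $N^{-1/3}$ of their expectations except with probability $O(N^{-a})$.

The selected samples and the samples in $K$ are both initial segments of the ranking. They therefore differ by $O(N^{2/3})$ samples. By Cauchy–Schwarz, these contribute $O(N^{-1/6})$ to the empirical moments of order at most two. □

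**Lemma 6.** *For every $R$ there are $c_R,C_R>0$ with the following property. If $K_{u_l}$ has diameter at most $R$ in the norm $|\cdot|_{\Sigma_l}$ and $e_l,\xi_l,\alpha_l\le c_R$, then*
$$e_{l+1}\le(1-c_R)e_l+C_R(\xi_l+\alpha_l^{3/4}), \tag{8}$$
$$\Sigma_{l+1}=\Sigma_l+\alpha_l(V(\Sigma_l)-\Sigma_l+X_l),\qquad\|X_l\|_{\Sigma_l}\le C_R(e_l+\xi_l), \tag{9}$$
$$u_{l+1}\le u_l-\nu_0\alpha_l/2. \tag{10}$$

*Proof.* Normalize so that $\Sigma_l=I$ and $m(\Sigma_l)=0$. Write $K=K_{u_l}$ and $V=V(\Sigma_l)$. The convex bodies of Gaussian measure $\rho$ in the ball of radius $R$ form a compact family. By Lemma 1(a), $V\preceq(1-c)I$ for some $c=c(n,\rho,R)>0$.

Let $(m,\Sigma')$ be close to $(0,I)$. The sets $K$ and $K(m,\Sigma')$ are nested, so their symmetric difference has probability
$$|P_{m,\Sigma'}(K)-\rho|=O(|m|^2+\|\Sigma'-I\|).$$
There is no term linear in $m$, because $0$ is the maximizing mean. By Hölder's inequality, the symmetric difference contributes at most a constant times the $3/4$ power of its probability to the moments of order at most two. For the fixed set $K$, the derivative of the conditional mean with respect to $m$ at $(0,I)$ is $V$. Consequently
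$$\mu(m,\Sigma')=Vm+O(|m|^{3/2}+\|\Sigma'-I\|^{3/4}),\qquad V(m,I)=V+O(|m|). \tag{11}$$
The second estimate gives (9), and Lemma 2(b) then gives (10).

We have $\|\Sigma_{l+1}-I\|=O(\alpha_l)$. By (11), the continuous map $\mu(\cdot,\Sigma_{l+1})$ sends a ball of radius $O(\alpha_l^{3/4}/c)$ about $0$ into itself. By Brouwer's theorem, its unique fixed point $m(\Sigma_{l+1})$ lies in that ball. Also $|m_{l+1}|\le(1-c/2)e_l+\xi_l$ by (11). Passing to the norm $|\cdot|_{\Sigma_{l+1}}$ costs a factor $1+O(\alpha_l)$, which proves (8). □

**Lemma 7.** *There is $\hat q\in(0,\bar q)$, depending only on the problem and $\rho$, with the following property. For every $\bar d\ge1$ and every sufficiently small $\iota>0$, there is $\iota'>0$ such that each step with $\alpha_l,\xi_l\le\iota'$ that starts in the region*
$$\mathcal R=\{q_l\le\hat q,\ d_l\le\bar d,\ e_l\le\iota\}$$
*ends in $\mathcal R$ and satisfies (10). If all subsequent steps are of this kind, $\alpha_l,\xi_l\to0$ and $\sum_l\alpha_l=\infty$, then $e_l\to0$ and $d_l\to0$.*

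*Proof.* For $r>0$ let
$$\omega(r)=\min_{\operatorname{dist}(\Sigma,\Sigma_*)=r}\Big[\Psi_*(\Sigma_*)+\langle\operatorname{grad}\Psi_*(\Sigma_*),\operatorname{Log}_{\Sigma_*}\Sigma\rangle-\Psi_*(\Sigma)\Big],$$
and put $\omega(0)=0$. By Theorem 1 and compactness, $\omega$ is nondecreasing and positive for $r>0$. Set $\kappa=\min\{\frac12,\nu_0/(4\nu_*)\}$. By Lemma 3 we can choose $\hat q$ so that, for all $q\le\hat q$, we have $\varepsilon(q)\le\kappa\omega(1)/4$ and the rescaled elite bodies lie in a fixed ball. This choice does not depend on $\bar d$.

In $\mathcal R$, the diameter condition of Lemma 6 holds with some $R=R(\bar d)$. For small $\iota$, and then small $\iota'$, inequalities (8) and (10) preserve the bounds on $e_l$ and $q_l$. To control $d_l$, let $\varepsilon_l=\sup_{q\le q_l}\varepsilon(q)$ and split the step into two moves.

First move $\Sigma_l$ to $\Sigma_{l+1}$, keeping $S=S(q_l)$ fixed. Since $\Psi_{u_l}(S)\ge\log\rho-\varepsilon_l$, inequality (1) gives
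$$\langle V(\Sigma_l)-\Sigma_l,\operatorname{Log}_{\Sigma_l}S\rangle\ge-2\varepsilon_l .$$
By (9), half the squared distance increases by at most $\alpha_l\Delta_l$, where
$$\Delta_l=2\varepsilon_l+C(e_l+\xi_l+\alpha_l).$$
Here $C$ depends on $\bar d$ but not on $l$, because the pairs at distance at most $\bar d$ form a compact set up to isometries.

Next keep $\Sigma_{l+1}$ fixed and decrease $q$ from $q_l$ to $q_{l+1}$. Let $d(q)=\operatorname{dist}(\Sigma_{l+1},S(q))$. The levels traversed are at least $u_{l+1}$, so $\Psi_q^*(\Sigma_{l+1})\ge\log\rho-\varepsilon_l$ throughout. By (6) and the definition of $\omega$,
$$\frac{\partial(d(q)^2/2)}{\partial(-\log q)}=-\frac2{\nu_*}\big\langle\operatorname{grad}\Psi^*_q(S(q)),\operatorname{Log}_{S(q)}\Sigma_{l+1}\big\rangle\le\frac2{\nu_*}\big(\varepsilon_l-\omega(d(q))\big). \tag{12}$$

Let $\eta>0$ and suppose that $\Delta_l\le\kappa\omega(\eta)$. The right side of (12) is then at most $-\omega(\eta)/\nu_*$ whenever $d(q)\ge\eta$. If $d(q)\le\eta$ at some point of the second move, it stays so. Otherwise $d(q)^2/2$ decreases at least at that rate over an interval of length at least $\nu_0\alpha_l/2$, by (10). Therefore
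$$d_{l+1}\le\eta\qquad\text{or}\qquad\tfrac12d_{l+1}^2\le\tfrac12d_l^2-\frac{\nu_0\omega(\eta)}{4\nu_*}\alpha_l . \tag{13}$$

For small $\iota$ and $\iota'$, this applies with $\eta=1$ and shows that $d_{l+1}\le\bar d$. Under the additional hypotheses, (8) gives $e_l\to0$ and (10) gives $q_l\to0$, so $\Delta_l\to0$. For each $\eta>0$, (13) then holds for all large $l$. Since $\sum_l\alpha_l=\infty$, the distance eventually falls to $\eta$ or below and remains there. □

*Proof of Theorem 3.* Given any $\bar\xi>0$, Lemma 5 with $a>1/\beta$ and a union bound provide $\bar N$ such that, with probability at least $1-p$, we have $\xi_l\le\bar\xi$ for all $l$ and $\xi_l\to0$. The rest of the proof is deterministic.

*Choice of constants.* Put
$$\bar t=2+\frac2{\nu_0}\max\{0,\ u_0+1-\log(\hat q/\bar q)\},\qquad
\mathcal C=\{\Sigma:\Sigma\succeq e^{-2\bar t}\Sigma_0,\ u(\Sigma)\le u_0+1\}.$$
The set $\mathcal C$ is compact by Lemma 2(a). On it, the diameter in Lemma 6 is bounded by some $R$, and $\operatorname{dist}(\Sigma,S(\bar qe^{u(\Sigma)}))$ is bounded by some $\bar d\ge1$. Fix $\iota<\min\{\rho,c_R\}$ small enough for Lemma 7 with this $\bar d$.

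*The mean catches up.* Consider the exact iteration $m\mapsto m'=\mu(m,\Sigma_0)$. With $K=K(m,\Sigma_0)$, Jensen's inequality gives
$$\log P_{m',\Sigma_0}(K)\ge\log\rho+\tfrac12|m'-m|_{\Sigma_0}^2 .$$
The level of the elite set therefore decreases strictly unless $m=m(\Sigma_0)$. All iterates after the initial one lie in the compact set $K(m_0,\Sigma_0)$. By continuity, every limit point is a fixed point, so the iterates converge to $m(\Sigma_0)$.

After some number $l_0$ of steps they are within $\iota/2$ of it. By continuity again, for small $\bar\alpha$ and $\bar\xi$, Algorithm 1 satisfies $e_{l_0}\le\iota$, $u_{l_0}\le u_0+1$ and $t_{l_0}\le1$.

*Entry into $\mathcal R$.* Decrease $\bar\alpha$ and $\bar\xi$ until both are at most $\min\{c_R,\iota'\}$ and (8) preserves $e_l\le\iota$. We always have $\Sigma_l\succeq e^{-2t_l}\Sigma_0$. Induction with Lemma 6 shows that, for $l\ge l_0$ and $t_l\le\bar t$,
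$$\Sigma_l\in\mathcal C,\qquad e_l\le\iota,\qquad u_l\le u_0+1-\nu_0(t_l-t_{l_0})/2 .$$
At the last such $l$ we have $q_l\le\hat q$, so the iterate lies in $\mathcal R$. By Lemma 7 it remains there, and (10) continues to hold. Since $e_l<\rho$, Lemma 2(a) places $m_l$ in the interior of $K_{u_l}\subset\mathcal F$. This proves (a).

*Limits.* Let $\alpha_l\to0$. Lemma 7 gives $d_l\to0$, which is the claimed convergence of the rescaled covariance. Any limit point of the bounded sequence $T_{q_l}^{-1}(m(\Sigma_l)-\theta^*)$ is a maximizing mean for $K_*$ and $\Sigma_*$, by Lemma 3. Since $e_l\to0$, we obtain
$$T_{q_l}^{-1}(m_l-\theta^*)\to m_* .$$
The complementarity limit now follows from (5).

By (7) and (9),
$$\log\det\Sigma_{l+1}-\log\det\Sigma_l=-\alpha_l\big(2\nu_*\operatorname{tr}D+o(1)\big).$$
Also $\log\det\Sigma_l=2\operatorname{tr}D\,\log q_l+O(1)$, because $d_l$ is bounded. Summing gives $\log q_l/t_l\to-\nu_*$.

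By (5), up to additive constants, $\Phi_q(\theta^*+T_qx)$ converges in $C^2$ near $m_*$ to
$$g_0(x)-\sum_{j\le k}w_j\log(s_j-y^\top A_jy).$$
At $m_*$ this function has gradient zero. Its Hessian there is $\operatorname{diag}(1/w_1,\dots,1/w_k,2I)$, because $A_0+\dots+A_k=I$. The Newton decrement and the eigenvalues of $\Sigma\nabla^2\Phi$ are invariant under affine changes of coordinates. Together with the bounds in Lemma 4, this proves (b).

*Symmetry.* In case (c),
$$K_*=\Big\{s\ge0,\ \sum_js_j+|y|^2\le1\Big\},$$
which depends only on $n$ and $k$. Permutations of $s$ and orthogonal transformations of $y$ preserve $K_*$ and $b$. By uniqueness they preserve $\Sigma_*$ and $m_*$. Hence the $w_j$ are equal, the first block of $\Sigma_*$ has the form $c_1I+c_2\mathbf 1\mathbf 1^\top$, and the second is a positive multiple of $I$. Since $T_q/\sqrt q\to[0\ \ Z]$ and $Z^\top WZ=2I$, part (c) follows. □

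Global convexity was needed to reach $\mathcal R$. Near the self-similar solution, convexity of the local model is enough.

**Corollary 1.** *Let $G$ and the $H_j$ be continuous, with no convexity assumed. Let $\theta^*$ be a local maximizer that satisfies Assumption 2 and has $A_0,\dots,A_k\succeq0$. The last condition is automatic if the active constraints are affine or $k=n$. Then there is a nonempty open set of initial pairs $(m_0,\Sigma_0)$ from which parts (b) and (c) of Theorem 3 hold, for a suitable sequence $q_l\to0$.*

*Proof.* Put $G^*=G(\theta^*)$. Compare the problem with that of maximizing $-g_0$ subject to $g_j\le0$ for $1\le j\le k$ and $|x|^2\le1$. The comparison problem satisfies both assumptions and has the same $K_*$. Define $q_l,e_l,d_l,\xi_l$ and $\mathcal R$ with respect to it, taking $\bar d=1$.

In $\mathcal R$, the sampling distributions rescaled by $T_{q_l}^{-1}$ lie in a compact family of Gaussian distributions. For small $\iota$, the comparison elite set therefore has an objective gap $q'\in[q_l,2q_l]$. By (5), it differs from $\{H\le0,\ G\ge G^*-q'\}$ by a set whose probability tends to zero, uniformly, as $q_l\to0$. The latter set is an initial segment of the true ranking. The proof of Lemma 5 thus gives $\xi_l\le CN_l^{-1/6}+o(1)$ as $q_l\to0$, with the same exceptional probability.

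Start in the interior of $\mathcal R$ with $q_0$ so small that the $o(1)$ term is at most $\iota'/2$ whenever $q_l\le q_0$. Lemma 7 applies by induction. The last two parts of the preceding proof are unchanged, since they use the true problem only through (5). □

## V. Examples

### A. Constrained Linear Quadratic Regulator

Consider the regulator of [1], with the input sequence itself as the parameter $\theta$. The cost is a strictly convex quadratic and the feasible set is a box. Assumption 1 holds, and Assumption 2 holds whenever every saturated input has a positive multiplier.

Theorem 3(c) then describes the final behavior completely. Each saturated input of the mean approaches its bound from inside, at distance $(w+o(1))q_l/\lambda_j$. Its standard deviation is also of order $q_l/\lambda_j$. The unsaturated inputs are explored on the larger scale $\sqrt{q_l}$, and their covariance becomes proportional to the inverse of the corresponding block of the cost Hessian. For fixed $n$ and $\rho$, the system matrices affect the asymptotic rate only through the number of saturated inputs.

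### B. Solutions at a Vertex

If $k=n$, then $K_*$ is a simplex and $b=\log\det$. Every affine symmetry of the simplex preserves $\Sigma_*$ and $m_*$. Hence $w=1/(n+1)$, and the elite set converges to a centered regular simplex in the coordinates in which the sampling distribution is standard. This has two consequences.

First, exploration remains unsafe. In the limit, the $n+1$ events of violating exactly one given facet are disjoint and equally likely, so each has probability at most $(1-\rho)/(n+1)$. A feasible sample either is elite or violates only the objective facet. The limiting fraction of infeasible samples is therefore at least
$$(1-\rho)\frac n{n+1},$$
although the mean is strictly feasible.

Second, the rate in Theorem 2 is nearly sharp. Let $h$ be the inradius of the regular simplex, let $\phi$ be the standard normal density, and let $\pi_h$ be the normal tail probability at $h$. By (7) and the divergence theorem,
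$$2n\nu_*\le\frac{(n+1)h\phi(h)}\rho\le\frac{(1+h^2)(n+1)\pi_h}\rho .$$
The facet normals have negative inner products, so Slepian's inequality gives $\rho\le(1-\pi_h)^{n+1}$, and thus $(n+1)\pi_h\le\log(1/\rho)$. The union bound gives $1-\rho\le(n+1)e^{-h^2/2}$. For fixed $\rho$ we conclude that $\nu_*=O(n^{-1}\log n)$, whereas $\nu_0$ is of order $(n\log n)^{-1}$.

## VI. Conclusions and Discussions

We showed that feasibility-first selection, combined with a slowly adapted covariance, produces an interior-point method. The covariance follows the gradients of geodesically concave functions and forgets its initial value. Its rescaled limit is determined by the local geometry of the optimum, and the mean follows a central path. This gives a mechanism for the strict feasibility that motivated CCE.

The result has several limitations. First, it concerns Algorithm 1. It does not cover the objective-weighted, single-gain update of [1], or the diagonal covariances and neural policies used in its experiments. Some change to the update is needed to treat every $\rho$, since with a single gain and $\rho>1/2$ the variance collapses even on a linear objective [5]. Second, the thresholds $\bar\alpha$ and $\bar N$ depend on the problem and the initialization, and we have not estimated them. Third, policy values are assumed to be exact. Finally, an obstacle that curves along the tangent space makes $K_*$ nonconvex. Theorem 1 then no longer applies, and we leave that case open.
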